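# Optimal forgetting under growing awareness

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual forecasts conditionally identically distributed data on a state space that grows as she discovers actions and consequences. We ask how she should weigh old against new observations to minimize her worst-case quadratic regret. When there are finitely many consequences, all known, we find the minimax regret with its exact constant, for any given schedule of action discoveries that makes regret large relative to the number of discovery dates. It is attained by an imprecise Dirichlet rule whose memory restarts at each discovery and is capped at a level determined by the future. With $N$ states and no discoveries, the minimax regret over $T$ periods is asymptotic to $(1-1/N)\sqrt{2T}$, while every order-invariant rule has linear worst-case regret. When infinitely many consequences are undiscovered and surprises must be forecast too, we determine the undiscounted minimax regret up to universal constants for every schedule. With $n\le T$ actions known from the start, it is of order $\sqrt{nT}$.

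## 1 Introduction

Grant, Meneghel, and Tourky [2018], henceforth GMT, model an individual who learns from repeated experiments while becoming aware of new actions and consequences. They do not require the data to be stationary, only to be conditionally identically distributed (c.i.d.). They also axiomatize a Dirichlet updating rule. One of the axioms, invariance, says that the order of the observations is irrelevant, and they motivate it by the assumption on the data.

That assumption, however, allows the true probabilities to move as an arbitrary martingale. They eventually settle down, so the Dirichlet rule is consistent, but they may move a great deal at any given date. Old observations can therefore become obsolete. This paper asks how quickly the individual should forget them, and how the answer depends on the growth of her awareness.

We evaluate a rule by its *regret*, the cumulative excess quadratic score over a forecaster who knows the true law. The individual guards against all c.i.d. laws. There are three findings.

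1. *Invariance is costly.* On a fixed state space, one c.i.d. law makes the undiscounted regret of every order-invariant rule proportional to the horizon $T$.

2. *Optimal memory looks forward.* Suppose that the consequences are finite and known, and that there are $N_t$ states in period $t$, with $N_0=1$. Without discounting, the minimax regret is asymptotic to
$$\sum_{t=1}^T (N_t-N_{t-1})\Big(2\sum_{s=t}^T N_s^{-2}\Big)^{1/2},$$
provided this is large relative to the number of discovery dates. It is attained by Dirichlet updating, restarted at each discovery, with the sample size capped at $N_t(2\sum_{s\ge t}N_s^{-2})^{1/2}$. On a fixed state space with an infinite horizon and a discount factor $\beta$ close to one, the rule becomes constant-gain learning with gain about $\sqrt{1-\beta}$.

3. *Awareness of unawareness has a price.* Suppose that there are infinitely many consequences, and that the individual must forecast which actions will yield new ones. Up to universal constants, the undiscounted minimax regret is then given by the greatest convex minorant of the number of known actions. With a fixed set of $n\le T$ actions it is of order $\sqrt{nT}$, whereas with known consequences it is of order $\sqrt T$ however large $n$ is.

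These results connect three literatures. The first concerns c.i.d. sequences [Kallenberg, 1988; Berti, Pratelli, and Rigo, 2004]. The closest work is Berti, Crimaldi, Pratelli, and Rigo [2009], who study how fast the empirical distribution approaches the predictive one, for a fixed law and under additional conditions. Exponential smoothing appears in this literature as a way of constructing c.i.d. laws [Berti, Dreassi, Leisen, Pratelli, and Rigo, 2022]. We know of no earlier minimax result for the present problem, even with two states and no discoveries.

The second concerns forecasting under drift. Muth [1960] shows that exponential smoothing is optimal for a random walk observed with independent noise of known relative variance. Here the drift is unspecified and may depend on the noise. Besbes, Gur, and Zeevi [2015] and Baby and Wang [2019] restrict the total variation of the drift. A bounded martingale can have variation of order $\sqrt T$, at which the minimax rate of the latter paper is at least $T^{2/3}$. We use instead the familiar identity between the movement of a martingale and the uncertainty it resolves [Ely, Frankel, and Kamenica, 2015; Augenblick and Rabin, 2021]. Our first theorem is in the spirit of Pinsker [1980], in that a linear rule attains the exact minimax constant. Its lower bound uses the inequality of Van Trees [1968] in the manner of Gill and Levit [1995]. Che, Li, and Luo [2026] apply minimax regret to a different problem, learning a fixed state from signals of unknown quality.

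The third concerns novelty. The state spaces are those of Karni and Vierø [2013, 2017]. Schipper [2025] characterizes predictions of novelty under partition exchangeability. The probability of a new outcome is the missing mass of Good [1953], which Pananjady, Muthukumar, and Thangaraj [2024] estimate for Markov data. We treat many actions at once, without stationarity.

Section 2 sets out the problem. Section 3 deals with the discovery of actions and Section 4 with the discovery of consequences. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2 The forecasting problem

### 2.1 Data and awareness

There is a countable set $\mathbb A$ of actions and a Polish space $\mathbb C$ of consequences. The data $X_1,X_2,\dots$ take values in $\mathbb C^{\mathbb A}$ and have law $\mu$. Let $\mathscr G_t=\sigma(X_1,\dots,X_t)$, and let $P_t$ be the conditional law of $X_{t+1}$ given $\mathscr G_t$.

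**Definition 2.1.** The law $\mu$ is *c.i.d.* if $(P_t(B))_{t\ge0}$ is a martingale for every Borel set $B$.

This restates GMT's Definition 2.2. We construct such laws by specifying the martingale $(P_t)$ directly.

Actions are discovered according to a deterministic *schedule* $A_1\subseteq A_2\subseteq\cdots$ of nonempty finite sets. We write $n_t=|A_t|$ and set $A_0=\emptyset$, so that the initial actions count as discovered in period 1. In period $t$ the individual observes $X_t|_{A_t}$. Starting from a nonempty finite set $C_0$, she then knows the consequences
$$C_t=C_0\cup\{X_s(a):s\le t,\ a\in A_s\}.$$
Her conceivable state space is $\widehat S_t=(C_t\cup\{\theta\})^{A_t}$, where $\theta$ stands for "a consequence not yet known." The map $\psi_t:\mathbb C^{\mathbb A}\to\widehat S_t$ restricts a state to $A_t$ and replaces consequences outside $C_t$ by $\theta$. The correct forecast, in her language, is
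$$p_t=P_t\circ\psi_t^{-1}.$$

### 2.2 Regret

A *rule* $\rho$ specifies forecasts $\rho_t\in\Delta(\widehat S_t)$ as measurable functions of the observations up to period $t$. Fix a finite horizon $T$ and a discount factor $\beta\in(0,1]$, and put $w_t=\beta^{t-1}$. The regret of $\rho$ and the minimax regret are
$$R(\rho,\mu)=\sum_{t=1}^T w_t\,\mathbb E_\mu\|\rho_t-p_t\|^2,\qquad V=\inf_\rho\ \sup_{\mu\text{ c.i.d.}}R(\rho,\mu),$$
where $\|\cdot\|$ is the Euclidean norm. Each summand is the expected excess Brier score of $\rho_t$ over $p_t$.

The benchmark $p_t$ conditions on coordinates that the individual has not observed. This plays no role. Conditioning only on her observations cannot increase regret, and our lower bounds use laws under which the two benchmarks coincide.

### 2.3 The cost of invariance

For exchangeable data on a fixed finite state space, the empirical distribution has regret at most $1+\log T$. Without stationarity, ignoring the order of the data is far more expensive.

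**Proposition 2.2.** *Let $A_t$ be constant, $|C_0|\ge2$ and $\beta=1$. There is a c.i.d. law under which every rule that is invariant to permutations of the observations has regret at least $\lfloor T/2\rfloor/9$.*

The proposition covers the Dirichlet rule with any fixed base measure and concentration parameter.

## 3 Discovery of actions

In this section all consequences are known: $\mathbb C=C_0$ and $|\mathbb C|\ge2$. Then $p_t$ is carried by $\mathbb C^{A_t}$, which has $N_t=|\mathbb C|^{n_t}$ elements. In period $t$ each state splits into $k_t=N_t/N_{t-1}$ states. Let $D=\{t\le T:k_t>1\}$ be the set of *discovery dates*, which contains 1. An *epoch* runs from one discovery date until just before the next, or until $T$.

### 3.1 A Dirichlet rule with bounded memory

Define the *memory cap*
$$h_t=\frac{N_t}{w_t}\Big(2\sum_{s=t}^T\frac{w_s^2}{N_s^2}\Big)^{1/2}.$$
Equivalently, $h_T^2=2$ and $h_t^2=2+(\beta h_{t+1}/k_{t+1})^2$. Let $j_t$ be the position of $t$ in its epoch, so that $j_t=1$ on $D$. For a parameter $\alpha>0$, define the *gain*
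$$\gamma_t=\frac1{\min\{\alpha+j_t,\ h_t\}}.$$
The individual's assessment is the set of probabilities
$$\mathbb P_t=\Big\{(1-\gamma_t)\pi+\gamma_t\,\delta_{X_t|_{A_t}}:\ \pi\in\Delta(\mathbb C^{A_t})\text{ has its marginal on }\mathbb C^{A_{t-1}}\text{ in }\mathbb P_{t-1}\Big\},$$
with $\pi$ unrestricted when $t=1$.

With gain $1/(\alpha+t)$, this is the recursion in GMT's Remark 3.5. As there, new events are ambiguous at first and become less so with experience. Updating with any deterministic gains in $(0,1)$ satisfies their axioms of responsiveness, symmetric treatment, linearity and intertemporal coherence. Only invariance is given up.

### 3.2 The minimax regret

Put
$$\Phi=\sum_{t\in D}\Big(1-\frac1{k_t}\Big)w_th_t,\qquad m=\sum_{t\in D}w_t .$$

**Theorem 3.1.** *For every $\alpha>0$ and $\eta>0$ there is a constant $M$, depending only on $\alpha$ and $\eta$, such that for every finite $\mathbb C=C_0$ with $|\mathbb C|\ge2$, every schedule, every $T$ and every $\beta$,*
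$$(1-\eta)\Phi-Mm\ \le\ V\ \le\ \sup_{\mu\text{ c.i.d.}}\ \sum_{t=1}^T w_t\,\mathbb E_\mu\max_{\rho\in\mathbb P_t}\|\rho-p_t\|^2\ \le\ (1+\eta)\Phi+Mm .$$
*In particular, $V/\Phi\to1$ along any sequence of problems with $\Phi/m\to\infty$. Moreover, $c\Phi\le V\le\Phi/c$ in every problem, for a universal $c>0$.*

Thus ambiguity costs nothing to first order: even the worst member of $\mathbb P_t$, chosen anew each period, attains the bound. If $\beta=1$ and the epochs have lengths $T_1,T_2,\dots$, then $\Phi\ge\sum_i\sqrt{T_i/2}$. The condition $\Phi/m\to\infty$ therefore holds, for example, when there are $o(\sqrt T)$ discovery dates.

**Corollary 3.2.** *Suppose that $N_t=N$ for all $t\ge1$.*

1. *If $\beta=1$, then $V\sim(1-1/N)\sqrt{2T}$ as $T\to\infty$. This is attained with $h_t=\sqrt{2(T-t+1)}$.*
2. *If the horizon is infinite, then $V\sim(1-1/N)/\sqrt{1-\beta}$ as $\beta\uparrow1$. This is attained with the gain $\max\{1/(\alpha+t),\sqrt{(1-\beta^2)/2}\}$.*

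The cap depends on what lies ahead and not on how much data has accumulated. It falls as the horizon approaches. It is also divided by about $k$ just before a discovery that splits each state into $k$.

**Remark 3.3.** The lower bound comes from a prior over c.i.d. laws under which every rule has expected regret at least $(1-\eta)\Phi-Mm$. Suppose that $\rho$ and $\rho'$ both have worst-case regret at most $(1+\eta)\Phi+Mm$. Applying the lower bound to $(\rho+\rho')/2$ and using the parallelogram law gives
$$\sum_t w_t\,\mathbb E\|\rho_t-\rho'_t\|^2\le8(\eta\Phi+Mm)$$
under that prior. In this sense all asymptotically minimax rules agree with ours.

The cap requires the sizes of future state spaces, though not their contents. Without discounting, this knowledge is worth at most a constant factor.

**Proposition 3.4.** *If $\beta=1$, the rule with gain $j_t^{-1/2}$ has regret at most $9\Phi$ under every c.i.d. law.*

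### 3.3 Interpretation

The following heuristic explains the formula. Write $v(p)=1-\|p\|^2$. A martingale can move only by using up $v$, which is also the variance of a single observation.

The most damaging use of this budget resembles sampling without replacement. After each draw, the true probability moves *away* from the state drawn, by a small fraction $\kappa$. This uses up $\kappa^2v$ per period. It also magnifies any error in the individual's knowledge of the true probability by the factor $1+\kappa$, so that her squared error cannot stay below $2\kappa v$.

A gain $\gamma$ achieves error $(\gamma+\kappa)^2v/(2\gamma)$, which equals $2\kappa v$ at $\gamma=\kappa$. If a unit of $v$ is worth $h$ units of future regret, nature maximizes $2\kappa v-h\kappa^2v$ and chooses $\kappa=1/h$. This leads to the recursion for $h_t$.

Finally, a discovery can raise $v$ to $1-1/k+v/k$. It gives nature a new budget and reduces the value of the old one by the factor $k$. Nature therefore spends faster before a discovery, and the individual must forget faster.

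## 4 Discovery of consequences

We now let $\mathbb C$ be infinite and take $\beta=1$. The individual must forecast the surprise $\theta$ along with everything else. A rule that adds weight only to fully described observations will eventually neglect $\theta$, even if every period brings a new consequence.

We therefore let her record each observation *in the language of the previous period*. Identify a state in $\widehat S_t$ with the element of $(\mathbb C\cup\{\theta\})^{\mathbb A}$ that assigns $\theta$ to all undiscovered actions, so that $\widehat S_{t-1}\subseteq\widehat S_t$. Define
$$\rho_t=(1-\gamma_t)\rho_{t-1}+\gamma_t\,\delta_{\psi_{t-1}(X_t)},\qquad \gamma_t=\min\Big\{1,\ \max_{0\le s<t}\sqrt{\frac{n_t-n_s}{t-s}}\Big\},\tag{1}$$
where $\rho_0$ is the point mass on the only element of $\widehat S_0$. The gain is the square root of the highest average rate at which actions have been discovered over a period ending at $t$, capped at one. It uses neither the horizon nor the future schedule.

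Let $G$ be the greatest convex function on $[0,T]$ with $G(t)\le n_t$ for $t=0,\dots,T$. Put
$$g_t=G(t)-G(t-1),\qquad \Psi=\sum_{t=1}^T\min\{1,\sqrt{g_t}\}.$$

**Theorem 4.1.** *Let $\mathbb C$ be infinite and $\beta=1$. There is a universal $c>0$ such that, for every schedule and every $T$, the rule (1) satisfies*
$$c\Psi\le V\le\sup_{\mu\text{ c.i.d.}}R(\rho,\mu)\le16\Psi .$$

If $n\le T$ actions are known from the start and no others are discovered, then $G$ is linear and $\Psi=\sqrt{nT}$. The gain is $\min\{1,\sqrt{n/t}\}$. With known consequences, Theorem 3.1 gives regret at most $(1+o(1))\sqrt{2T}$, uniformly in $n$. Having to forecast surprises thus multiplies regret by a factor of order $\sqrt n$.

The reason is that an action which always yields something new looks perfectly predictable: its outcome is always $\theta$. The uncertainty hidden inside $\theta$ is released when the action starts to repeat itself, and nature chooses the date. Each action thereby supplies a budget that can be saved for later but cannot be spent before the action is known. The convex minorant is the smoothest spending plan with this property.

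## 5 Scope of the results

The results concern the quadratic score and a schedule that does not depend on the data. The least favorable laws depend on the horizon and the schedule, so the lower bounds do not conflict with GMT's consistency theorem, which concerns a fixed law.

The exact constant is obtained only for known consequences. Theorem 4.1 gives the order of the regret, and we do not know its sharp constant even for a single action.

# Appendix

## A Proof of Subsection 2.3

*Proof of Proposition 2.2.* Let $r=\lfloor T/2\rfloor$, and label as 0 and 1 two states in $C_0^{\mathbb A}$ that differ on $A_1$. Draw $X_1,\dots,X_{r+1}$ from a Pólya urn that starts with one ball of each label. Put $Z=X_{r+1}$ and $X_t=Z$ for $t>r+1$. This law is c.i.d., and $p_t=\delta_Z$ for $t>r$.

The number $S$ of ones in the first $r$ draws is uniform on $\{0,\dots,r\}$, and $\Pr(Z=1\mid S)=(S+1)/(r+2)$. In period $r+s$, with $1\le s\le r$, an invariant rule is a function of $S+sZ$. For $s\le k\le r$, the probabilities that $S+sZ=k$ together with $Z=0$, and together with $Z=1$, are
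$$x_k=\frac{r+1-k}{(r+1)(r+2)},\qquad y_k=\frac{k-s+1}{(r+1)(r+2)}.$$
The expected squared error in that period is therefore at least
$$\sum_{k=s}^r\frac{2x_ky_k}{x_k+y_k}=\frac{(r+2-s)^2-1}{3(r+1)(r+2)}.$$
Summing over $s$ gives $r(2r+7)/(18(r+2))\ge r/9$. $\square$

## B Proofs of Section 3

Let $q_t$ be the conditional law of $X_t|_{A_t}$ given $\mathscr G_{t-1}$. Then $\mathbb E[p_t\mid\mathscr G_{t-1}]=q_t$, and $q_t=p_{t-1}$ for $t\notin D$. Put $u_t=\mathbb Ev(q_t)$, $v_t=\mathbb Ev(p_t)$ and $v_0=0$. We have
$$\mathbb E\|\delta_{X_t|_{A_t}}-q_t\|^2=u_t,\qquad \mathbb E\|p_t-q_t\|^2=u_t-v_t,\qquad u_t\le1-\frac{1-v_{t-1}}{k_t}.\tag{2}$$
The inequality follows from Cauchy–Schwarz, since $q_t$ has marginal $p_{t-1}$. Within an epoch, the nonnegative numbers $u_t-v_t$ telescope to at most one.

Write $H_t=w_th_t$, and let $H_t^+=H_{t+1}/k_{t+1}$ for $t<T$ and $H_T^+=0$. Then
$$H_t^2=2w_t^2+(H_t^+)^2,\qquad \sum_{\tau\in D}H_\tau\le2\Phi.\tag{3}$$
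We denote a typical epoch by $\{\tau,\dots,\tau'\}$.

**Lemma B.1.** *The following hold.*

1. *$h_t\ge\sqrt2$ and $(1-\beta^2)h_t^2\le2$, and $h_t$ is nonincreasing within each epoch.*
2. *$w_t/h_t\le H_t-H_t^+$. Hence $\sum_{t=\tau}^{\tau'}w_t/h_t\le H_\tau$.*
3. *$\sum_{t=s}^{\tau'}w_t\le w_sh_s^2$ for $\tau\le s\le\tau'$.*

*Proof.* The bounds in part 1 follow from $h_t^2=2\sum_{s\ge t}\beta^{2(s-t)}(N_t/N_s)^2$. Within an epoch, $h_t^2-h_{t+1}^2=2-(1-\beta^2)h_{t+1}^2\ge0$. For part 2, (3) gives $H_t-H_t^+=2w_t^2/(H_t+H_t^+)\ge w_t^2/H_t$. Part 3 follows from $\sum_{i<n}\beta^i\le2\sum_{i<n}\beta^{2i}$. $\square$

### B.1 The upper bound in Theorem 3.1

Take $\eta<1$. Consider first the selection $\rho_t\in\mathbb P_t$ obtained by extending $\rho_{t-1}$ uniformly at each discovery date. Call the extension $\bar\rho_t$, with $\bar\rho_t=\rho_{t-1}$ off $D$. Then
$$\rho_t-p_t=(1-\gamma_t)(\bar\rho_t-q_t)+\gamma_t(\delta_{X_t|_{A_t}}-q_t)-(p_t-q_t).$$
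The first term is $\mathscr G_{t-1}$-measurable, and the others have conditional mean zero. By (2), $e_t=\mathbb E\|\rho_t-p_t\|^2$ satisfies
$$e_t\le(1-\gamma_t)^2e_{t-1}+2\gamma_t^2u_t+2(u_t-v_t),\tag{4}$$
with $e_{t-1}$ replaced by 2 when $t\in D$. An epoch thus contributes at most
$$2\Gamma_\tau+\sum_{s=\tau}^{\tau'}2\Gamma_s\big(\gamma_s^2u_s+u_s-v_s\big),\qquad\text{where }\ \Gamma_s=\sum_{t=s}^{\tau'}w_t\prod_{i=s+1}^t(1-\gamma_i)^2 .$$
In the product, $\gamma_i\ge1/h_s$ and $\gamma_i\ge1/(\alpha+j_i)$. These give, respectively,
$$\Gamma_s\le\frac{w_sh_s^2}{2h_s-1}\le\frac{w_s(h_s+1)}2,\qquad \Gamma_s\le w_s\sum_{i\ge0}\Big(\frac{\alpha+j_s}{\alpha+j_s+i}\Big)^2\le w_s(1+\alpha+j_s).$$

If $\gamma_s=1/h_s$, then $2\Gamma_s\gamma_s^2u_s\le w_su_s/h_s+w_s/h_s^2$. Otherwise $j_s<h_\tau$ and $2\Gamma_s\gamma_s^2u_s\le4w_\tau/j_s$; these terms sum to at most $4w_\tau(1+\log h_\tau)$. Also $2\Gamma_s(u_s-v_s)\le(H_s+w_s)(u_s-v_s)$. By Lemma B.1(2),
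$$H_s(u_s-v_s)+\frac{w_su_s}{h_s}\le H_su_s-H_s^+v_s+w_s(u_s-v_s).$$
Hence the epoch contributes at most
$$\sum_{s=\tau}^{\tau'}(H_su_s-H_s^+v_s)+\sum_{s=\tau}^{\tau'}\frac{w_s}{h_s^2}+w_\tau(10+2\alpha+4\log h_\tau).$$

Split the second sum according to whether $h_s\ge1/\eta$. By Lemma B.1, it is at most $\eta H_\tau+w_\tau/\eta^2$. Further, $\log h_\tau\le\eta h_\tau+\log(1/\eta)$. By (2), the first sums add up over the epochs to
$$\sum_{s=1}^T H_s\Big(u_s-\frac{v_{s-1}}{k_s}\Big)\le\sum_{s=1}^TH_s\Big(1-\frac1{k_s}\Big)=\Phi .$$
With (3), we obtain $R(\rho,\mu)\le(1+10\eta)\Phi+M'm$, where $M'$ depends only on $\alpha$ and $\eta$.

Two members of $\mathbb P_t$ differ only in the extension used at the last discovery date $\tau$. Their distance is at most $\sqrt2\prod_{s=\tau}^t(1-\gamma_s)\le\sqrt2\,\alpha/(\alpha+j_t)$. The squares of these bounds sum to at most $2\alpha$ over an epoch. Now use $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ and rescale $\eta$. $\square$

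### B.2 The lower bound in Theorem 3.1

We use the following form of the van Trees inequality [Van Trees, 1968; Gill and Levit, 1995]. Let $Y$ have a smooth, compactly supported density on a Euclidean space, with finite Fisher information matrix $\mathcal I_0$. Let the data take finitely many values, with a likelihood that is smooth and positive near that support and has Fisher information $\mathcal I(Y)$. Then every estimator satisfies
$$\mathbb E\|\widehat Y-Y\|^2\ge\operatorname{tr}\big(\mathcal I_0+\mathbb E\,\mathcal I(Y)\big)^{-1}.$$

The next lemma makes the heuristic of Subsection 3.3 precise over one block of periods.

**Lemma B.2.** *For every $\eta\in(0,1)$ and integer $B\ge1$ there are $\ell\ge1$ and $\kappa_0>0$ with the following property. Let $0<\kappa\le\kappa_0$ and $L=\lceil\ell/\kappa\rceil$, and let $q$ be a probability on a finite set with at most $B$ atoms. There are a random parameter $W$ and probabilities $\pi_i=\pi_i(W;y_1,\dots,y_i)$ with the same support as $\pi_0=q$ such that, when each $y_i$ is drawn from $\pi_{i-1}$:*

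1. *for every value of $W$, $(\pi_i)_{i\le L}$ is a martingale;*
2. *$v(q)-\mathbb Ev(\pi_L)\le L\kappa^2(v(q)+\eta)$;*
3. *$\sum_{i=1}^L\mathbb E\|\rho_i-\pi_i\|^2\ge2L\kappa(v(q)-\eta)$ for all vector-valued functions $\rho_i$ of $(y_1,\dots,y_i)$.*

*Proof.* Put $\varepsilon=\eta/(8B)$ and $I=\{\omega:q(\omega)\ge\varepsilon\}$, so that $q(I)\ge1-\eta/8$. Let $U$ be the space of vectors that are supported on $I$ and sum to zero, and let $\Pi$ be the orthogonal projection onto $U$. Let $F$ be the operator on $U$ with quadratic form $\sum_{\omega\in I}x(\omega)^2/q(\omega)$. Then $F\succeq\mathrm{Id}$.

Writing $q_I$ for the restriction of $q$ to $I$, direct multiplication shows that $F^{-1}=\operatorname{diag}(q_I)-q_Iq_I^\top/q(I)$ on $U$. Therefore
$$1\ge\operatorname{tr}F^{-1}=q(I)-\frac{\|q_I\|^2}{q(I)}\ge v(q)-2(1-q(I))\ge v(q)-\frac\eta4 .\tag{5}$$
If $|I|=1$, the trace is zero, so $v(q)\le\eta/4$ and $\pi_i\equiv q$ has the required properties. Assume now that $|I|\ge2$.

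*Construction.* Let $W$ have a smooth density supported in the unit ball of $U$, with Fisher information at most $J\cdot\mathrm{Id}$, where $J$ depends only on $B$. Set $\ell=8(1+J/\varepsilon^2)/\eta$. Below, $o(1)$ refers to $\kappa\to0$ and is uniform in $q$ and $i\le L$.

Fix $\omega_0\in I$, so that $\varepsilon\le q(\omega_0)\le1-\varepsilon$. Define
$$Y=\sqrt\kappa\,\big(\mathbf 1\{y_1=\omega_0\}-q(\omega_0)\big)W,\qquad \pi_1=q+Y,\qquad r_1=q .$$
Given $y_1$, the vector $Y$ has norm at most $\sqrt\kappa$ and a smooth density with Fisher information at most $J(\varepsilon^2\kappa)^{-1}\mathrm{Id}$. For $i\ge2$, let
$$\pi_i=\pi_{i-1}-\kappa\Pi(\delta_{y_i}-\pi_{i-1}),\qquad r_i=r_{i-1}-\kappa\Pi(\delta_{y_i}-r_{i-1}),$$
up to and including the first time $\sigma$ at which $\|r_i-q\|>\kappa^{1/4}$. Keep both sequences constant afterwards.

The path $(r_i)$ and the time $\sigma$ are functions of the data alone, and
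$$\pi_i=r_i+\Lambda_{i\wedge\sigma}Y,\qquad \Lambda_i=(1+\kappa)^{i-1}\le e^\ell\quad(i\le L).$$
For small $\kappa$, every $r_i$ and $\pi_i$ lies in $q+U$, within distance $2\kappa^{1/4}<\varepsilon/2$ of $q$. They are therefore probabilities with the same support as $q$. Each increment of $\pi_i$ has conditional mean zero given $W$ and the past, which proves part 1.

*Movement.* The first increment has second moment at most $\kappa\le L\kappa^2/\ell$. Each later one has second moment at most $\kappa^2\mathbb Ev(\pi_{i-1})\le\kappa^2v(q)$. Thus
$$v(q)-\mathbb Ev(\pi_L)=\mathbb E\|\pi_L-q\|^2\le L\kappa^2(v(q)+1/\ell),$$
which proves part 2. On $\{\sigma\le L\}$ we have $\|\pi_L-q\|\ge\kappa^{1/4}/2$ for small $\kappa$. Chebyshev's inequality then gives $\Pr(\sigma\le L)=O(\sqrt\kappa)$.

*Information.* Given $y_1$, the likelihood of $(y_2,\dots,y_i)$ is
$$\prod_{j=1}^{i-1}(r_j+\Lambda_{j\wedge\sigma}Y)(y_{j+1}).$$
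Its score in a direction $x\in U$ is a sum of martingale differences with conditional variances $\Lambda_{j\wedge\sigma}^2\sum_{\omega\in I}x(\omega)^2/\pi_j(\omega)$. The Fisher information is therefore at most
$$(1+o(1))\sum_{j<i}\Lambda_j^2\,F\preceq(1+o(1))\frac{\Lambda_i^2}{2\kappa}F .$$
Since $\mathrm{Id}\preceq F$, the van Trees inequality, applied conditionally on $y_1$, yields
$$\mathbb E\|\widehat Y-Y\|^2\ge\frac{2\kappa\operatorname{tr}F^{-1}}{(1+o(1))\Lambda_i^2+2J/\varepsilon^2}$$
for every function $\widehat Y$ of $(y_1,\dots,y_i)$.

Take $\widehat Y$ to be the point nearest to $(\rho_i-r_i)/\Lambda_i$ in the ball of radius $\sqrt\kappa$ in $U$. On $\{\sigma\ge i\}$ we have $\|\rho_i-\pi_i\|\ge\Lambda_i\|\widehat Y-Y\|$, and $\|\widehat Y-Y\|^2\le4\kappa$ always. Hence
$$\mathbb E\|\rho_i-\pi_i\|^2\ge\Lambda_i^2\Big(\mathbb E\|\widehat Y-Y\|^2-4\kappa\Pr(\sigma\le L)\Big)\ge2\kappa\Big(\operatorname{tr}F^{-1}-\frac{2J}{\varepsilon^2\Lambda_i^2}-o(1)\Big).$$
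For $\kappa\le1/2$, we have $\sum_i\Lambda_i^{-2}\le1/\kappa\le L/\ell$. Summing over $i$ and using (5) and the choice of $\ell$ gives the lower bound $2L\kappa(v(q)-\eta/2-o(1))$. This proves part 3. $\square$

*Proof of the lower bound.* Fix $\eta\in(0,1/2)$ and put $K=\lceil1/\eta\rceil$. Take $\ell$ and $\kappa_0$ from Lemma B.2 with $B=K^K$, and let $h_*=\max\{1/\kappa_0,\ 2(\ell+1)/\eta\}$.

*The prior.* For $\tau\in D$, let $\nu_\tau$ be uniform on $\min\{k_\tau,K\}$ points of $\mathbb C^{A_\tau\setminus A_{\tau-1}}$. Actions outside $A_T$ yield a constant consequence. We set
$$P_t=p_t\otimes\bigotimes_{\tau\in D,\ \tau>t}\nu_\tau ,$$
so that $q_\tau=p_{\tau-1}\otimes\nu_\tau$ on $D$, and we keep $P_t$ constant after $T$. The law is c.i.d. as long as $\mathbb E[p_t\mid\mathscr G_{t-1}]=q_t$.

Number the epochs consecutively. Choose a residue class modulo $K$ whose epochs carry at most a fraction $1/K$ of $\sum_\tau H_\tau$, and call them *reset* epochs. In each epoch, define $p_t$ as follows.

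- Lay consecutive blocks, starting at $\tau$. A block starting at $s$ has $\kappa=1/h_s$ and length $L=\lceil\ell h_s\rceil$. It is laid provided that $h_s\ge h_*$ and $s+L\le\tau'$. On the block, $p_t$ follows Lemma B.2 from $q=q_s$, with a new independent parameter.
- From the first starting date $s_*$ at which the proviso fails, put $p_t=q_t$.
- As an exception, in the last period of a reset epoch put $p_{\tau'}=\delta_{X_{\tau'}|_{A_{\tau'}}}$.

At most $K$ discoveries occur before the first reset or between two resets. Every $q_s$ therefore has at most $K^K$ atoms, and the lemma applies. For each value of the parameters we obtain a c.i.d. law under which $p_t$ is a function of the observed history. From now on, expectations also average over the parameters.

*One block.* Put $z=L\kappa^2\le\eta/2$. By Lemma B.1(1), $\beta^L\ge1-2z\ge1-\eta$. Conditioning on everything before the block and using Lemma B.2(3), the regret of any rule on the block is at least
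$$(1-\eta)w_s\cdot2L\kappa(u_s-\eta)\ge2H_sz(u_s-2\eta).$$
By (3), $H_{s+L}\ge H_s\sqrt{1-2z}\ge H_s(1-z(1+\eta))$. With Lemma B.2(2) and $u_{s+L}\le u_s$, this gives
$$H_su_s-H_{s+L}u_{s+L}=(H_s-H_{s+L})u_{s+L}+H_s(u_s-u_{s+L})\le2H_sz(u_s+\eta).$$
The regret on the block is thus at least $H_su_s-H_{s+L}u_{s+L}-6\eta H_sz$.

*One epoch.* The quantity $H_sz=Lw_s/h_s$ is at most twice the sum of $w_t/h_t$ over the block. By Lemma B.1(2), its sum over the blocks of an epoch is at most $2H_\tau$.

We claim that $H_{s_*}-H_{\tau'}^+\le h_*w_\tau$. This is immediate if $h_{s_*}<h_*$. Otherwise at most $L=\lceil\ell h_{s_*}\rceil$ periods remain, and (3) gives
$$H_{s_*}-H_{\tau'}^+\le\frac{2Lw_{s_*}^2}{H_{s_*}}\le2(\ell+1)w_\tau\le h_*w_\tau .$$
Also $u_{s_*}=v_{\tau'}$ unless the epoch is a reset epoch. The regret on the epoch is consequently at least
$$H_\tau u_\tau-H_{\tau'}^+v_{\tau'}-12\eta H_\tau-h_*w_\tau-H_\tau\mathbf 1\{\text{reset}\}.$$

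*All epochs.* By construction, $u_\tau=1-(1-v_{\tau-1})/\min\{k_\tau,K\}$. Hence $u_\tau-v_{\tau-1}/k_\tau\ge1-1/k_\tau-1/K$. Summing over the epochs and using (3), every rule has expected regret at least
$$\Phi-14\eta\sum_{\tau\in D}H_\tau-h_*m\ge(1-28\eta)\Phi-h_*m .$$
Rescaling $\eta$ gives the stated bound.

*The universal constant.* We show that $V\ge m/2$. Let each $\nu_\tau$ be uniform on two points. After the draw in period $\tau$, freeze the new coordinates forever, either at the point just drawn or at the other point, according to an independent fair coin. For either value of the coin this is a martingale step. Given the observations, $p_\tau$ is equally likely to be either of two point masses, so the expected squared error is at least $1/2$.

Combining $V\ge m/2$ with $V\ge\Phi/2-Mm$ gives $V\ge c\Phi$. Finally, $m\le\sqrt2\,\Phi$ by (3), so the upper bound gives $V\le\Phi/c$ for small enough $c$. $\square$

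Applied with two states, no later discoveries and $\beta=1$, the two priors just constructed give the following.

**Lemma B.3.** *There is $c_0>0$ such that, for every $L\ge1$, there is a prior over c.i.d. laws on $\{0,1\}$, each with a uniform first observation, under which any vector-valued forecasts have expected total squared error at least $c_0\sqrt L$ over periods $1,\dots,L$.*

### B.3 The remaining results

*Proof of Corollary 3.2.* Here $m=1$ and $\Phi=(1-1/N)h_1$, which proves part 1. For part 2, fix $\beta<1$ and let $T\to\infty$ in Theorem 3.1. Each $h_t$ tends to $\sqrt{2/(1-\beta^2)}$. Losses are bounded by 2, so the upper bound passes to the limit for each $\mu$ by dominated convergence. The infinite-horizon minimax regret is at least every finite-horizon one, so the lower bound passes to the limit as well. Now let $\beta\uparrow1$. $\square$

**Lemma B.4.** *Let $0<\lambda_t\le\gamma_t\le1$, where $\lambda_t$ is nondecreasing, $\gamma_1=1$ and $1/\gamma_t\le1/\gamma_{t-1}+1$. Suppose that*
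$$e_t\le(1-\gamma_t)^2e_{t-1}+2\gamma_t^2+b_t$$
*with $b_t\ge0$. Then $\sum_te_t\le2\sum_t\gamma_t+\sum_tb_t/\lambda_t$, where the sums run over any initial segment of periods.*

*Proof.* The hypothesis gives $(1-\gamma_t)\gamma_{t-1}\le\gamma_t$. By induction, $e_t\le2\gamma_t+\sum_{s\le t}b_s(1-\lambda_s)^{t-s}$. Sum over $t$. $\square$

*Proof of Proposition 3.4.* Inequality (4) holds for any deterministic gains. On an epoch of length $T_i$, apply Lemma B.4 with $\lambda_t=T_i^{-1/2}$ and $b_t=2(u_t-v_t)$. The epoch contributes at most $4\sqrt{T_i}+2\sqrt{T_i}$. Since $\Phi\ge\sum_i\sqrt{T_i/2}$, the total is at most $6\sqrt2\,\Phi\le9\Phi$. $\square$

## C Proof of Section 4

The function $G$ is piecewise linear, with positive nondecreasing slopes. Its vertices are integers at which $G(t)=n_t$. For a maximal linear piece $(t_0,t_1]$, write $L=t_1-t_0$ and $k=n_{t_1}-n_{t_0}\ge1$. The piece has slope $k/L$ and contributes $\sqrt{L\min\{k,L\}}$ to $\Psi$.

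### C.1 The upper bound in Theorem 4.1

*A budget for discoveries.* Let $f_t(x)$ count the coordinates of $\psi_t(x)$ that differ from $\theta$. From one period to the next, a coordinate can change only from $\theta$ to a consequence. Hence
$$\mathbf 1\{\psi_t(x)\ne\psi_{t-1}(x)\}\le f_t(x)-f_{t-1}(x).$$
The function $f_{t-1}$ is determined by $\mathscr G_{t-1}$, so the martingale property gives $\mathbb E\int f_{t-1}\,dP_t=\mathbb E\int f_{t-1}\,dP_{t-1}$. Thus $\zeta_t=\mathbb E\,P_t(\psi_t\ne\psi_{t-1})$ satisfies
$$\sum_{s\le t}\zeta_s\le\mathbb E\int f_t\,dP_t\le n_t .$$

*The error recursion.* Put $\bar p_t=P_t\circ\psi_{t-1}^{-1}$ and $d_t=\bar p_t-p_{t-1}$. Then $\mathbb E[d_t\mid\mathscr G_{t-1}]=0$ and $\mathbb E\|p_t-\bar p_t\|_1\le2\zeta_t$. On probability vectors, the functions $p\mapsto\|p\|^2$ and $p\mapsto\|\rho_t-p\|^2$ are 2-Lipschitz for the $\ell^1$ norm. Therefore
$$\mathbb E\|d_t\|^2=\mathbb E\|\bar p_t\|^2-\mathbb E\|p_{t-1}\|^2\le\mathbb E\|p_t\|^2-\mathbb E\|p_{t-1}\|^2+4\zeta_t .$$
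Since $\|p_0\|=1$, it follows that $\sum_{s\le t}\mathbb E\|d_s\|^2\le4n_t$. Next,
$$\rho_t-\bar p_t=(1-\gamma_t)(\rho_{t-1}-p_{t-1})+\gamma_t\big(\delta_{\psi_{t-1}(X_t)}-p_{t-1}\big)-d_t ,$$
where the last two terms have conditional mean zero. So $e_t=\mathbb E\|\rho_t-p_t\|^2$ satisfies the recursion of Lemma B.4 with
$$b_t=2\mathbb E\|d_t\|^2+4\zeta_t,\qquad \sum_{s\le t}b_s\le12n_t .$$

*The gains.* Clearly $\gamma_1=1$. The maximum defining $\gamma_{t-1}$ is attained with an integer numerator of at least one. Using the same $s$ in period $t$ gives $\gamma_t^{-2}\le\gamma_{t-1}^{-2}+1$, and hence $1/\gamma_t\le1/\gamma_{t-1}+1$.

Let $t\in(t_0,t_1]$. Because $n_t-n_{t_0}\ge g_t(t-t_0)$, we have $\gamma_t\ge\lambda_t:=\min\{1,\sqrt{g_t}\}$. For $s<t_0$, convexity gives $n_{t_0}-n_s\le g_t(t_0-s)$. The maximum in (1) can therefore be restricted to $s\ge t_0$.

We now use the standard covering argument for one-sided maximal functions. Fix $x>0$. Take the largest $t$ in the piece with $\gamma_t>x$, and an $s\ge t_0$ with $n_t-n_s>x^2(t-s)$. Repeat on $(t_0,s]$. This covers the set $\{t:\gamma_t>x\}$ in the piece by disjoint intervals of total length at most $k/x^2$. Hence
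$$\sum_{t=t_0+1}^{t_1}\gamma_t\le\int_0^\infty\min\{L,k/x^2\}\,dx=2\sqrt{kL}=2\sum_{t=t_0+1}^{t_1}\sqrt{g_t}.$$

*Conclusion.* Let $T'$ be the last period with $g_t\le1$, or 0 if there is none. It is a vertex of $G$. The weights $1/\sqrt{g_t}$ are nonincreasing and constant on pieces, so summation by parts gives
$$\sum_{t\le T'}\frac{b_t}{\sqrt{g_t}}\le12\sum_{t\le T'}\frac{n_t-n_{t-1}}{\sqrt{g_t}}=12\sum_{t\le T'}\sqrt{g_t}.$$
Lemma B.4 now yields $\sum_{t\le T'}e_t\le16\sum_{t\le T'}\lambda_t$. For $t>T'$ we have $e_t\le2=2\lambda_t$. $\square$

### C.2 The lower bound in Theorem 4.1

*Assigning actions to intervals.* List the actions in order of discovery. On a piece $(t_0,t_1]$, put $r=\min\{k,L\}$. Divide the piece into $r$ intervals, the $i$th of which begins at
$$s_i=t_0+1+\lfloor(i-1)L/r\rfloor .$$
Each has length at least $\lfloor L/r\rfloor\ge L/(2r)$. Moreover, $n_{s_i}\ge G(s_i)>n_{t_0}+i-1$. We may therefore assign action number $n_{t_0}+i$ to the $i$th interval, and it is known when that interval begins.

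Doing this on every piece partitions $\{1,\dots,T\}$ into intervals $I_1,I_2,\dots$, with distinct assigned actions $a_1,a_2,\dots$, such that
$$\sum_i\sqrt{|I_i|}\ge\Psi/\sqrt2 .$$

*The prior.* Choose disjoint sets $Z_i\subseteq\mathbb C\setminus C_0$, each labelled by $\{1,\dots,T^2\}\times\{0,1\}$. Unassigned actions always yield a fixed $\bar c\in C_0$. The assigned actions are independent of one another, and $a_i$ behaves as follows.

- Before $I_i$, its consequences are independent and uniform on $Z_i$.
- In the first period of $I_i$, the first label is drawn uniformly and is then kept forever.
- During $I_i$ and in the following period, the second label follows an independent binary process from Lemma B.3 with $L=|I_i|$. Afterwards it stays at its last value.

For each value of the parameters, the predictive law of each action is a martingale. At the start of $I_i$ this uses the uniformity of the first binary observation. By independence, the joint law is c.i.d. Each $p_t$ is again a function of the parameters and the observed history.

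*Reduction to the binary problem.* Fix $t\in I_i$. Let $y$ be the first binary observation in $I_i$, and let $\pi_t$ be the current predictive law of the binary process. Consider the conceivable state $\omega_t$ that assigns

- $\bar c$ to each known unassigned action,
- its frozen, already observed value to each $a_j$ with $j<i$,
- the consequence observed in the first period of $I_i$ to $a_i$,
- $\theta$ to each known $a_j$ with $j>i$.

Then $p_t(\omega_t)=\chi_t\pi_t(y)$, where $\chi_t$ is the product, over the known $a_j$ with $j>i$, of the unobserved fraction of $Z_j$. Both $\omega_t$ and $\chi_t$ are functions of the observations, and $\chi_t\ge(1-1/(2T))^T\ge1/2$.

Given any rule, define a binary forecast by $\widehat\pi_t(y)=\rho_t(\omega_t)/\chi_t$ and $\widehat\pi_t(1-y)=1-\widehat\pi_t(y)$. Then
$$\|\rho_t-p_t\|^2\ge\chi_t^2\big(\widehat\pi_t(y)-\pi_t(y)\big)^2\ge\tfrac18\|\widehat\pi_t-\pi_t\|^2 .$$
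This forecast uses the binary observations to date, together with data that are independent of the binary process and its parameters. Conditioning on those data and applying Lemma B.3, the expected regret on $I_i$ is at least $c_0\sqrt{|I_i|}/8$. Summing over $i$ gives $V\ge c_0\Psi/(8\sqrt2)$. $\square$
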